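# Removing the Diagonal Can Cost Exponentially Many Samples: Sharp Rates for Gaussian-Kernel Maximum Moment Restriction in Proximal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Maximum Moment Restriction (NMMR) estimates a proximal bridge function by minimizing a U-statistic or a V-statistic. The two losses differ by $O(1/n)$, and their published guarantees are essentially the same. We show that, with the fixed Gaussian kernel used by NMMR, their exact minimizers can differ exponentially in sample complexity. In a well-posed model with binary proxies and a bridge with $s\ge2$ derivatives, the V-statistic over a suitable class estimates the dose–response curve at the minimax rate $n^{-s/(2s+1)}$. The best rate for the U-statistic is $(\log\log n/\log n)^s$. This lower bound holds for every penalty and every uniformly bounded class with polynomially decaying Rademacher complexity. For classes of complexity $O(n^{-1/2})$, we determine the best rate in this model as a function of the weight on the diagonal of the kernel matrix. A polylogarithmic lower bound holds in every bounded design that meets an overlap and confounding condition.

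## 1 Introduction

Proximal inference uses proxies of an unmeasured confounder to identify causal effects [1, 2]. Its central object, the bridge function, solves a conditional moment restriction. Maximum moment restriction (MMR) turns that restriction into a single risk, which is a kernel quadratic form in the residuals [3–5].

Kompa, Bellamy, Kolokotrones, Robins and Beam [6] train neural networks on two estimates of this risk. NMMR-V keeps the diagonal of the kernel matrix. NMMR-U, a main novelty of their paper, deletes it to make the estimate unbiased. They prove nearly identical Rademacher bounds for the two in a kernel metric, and suggest that suitable network growth and regularization will give consistency, likely at rate $\sqrt n$.

We ask how good a guarantee for the bridge or the causal effect can be if the architecture and penalty are chosen freely. The population risk cannot answer this question, because the two losses share it and the answer differs between them. Our contributions are as follows.

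- **A barrier for the U-statistic.** For any kernel, class and penalty, the U-statistic cannot accurately fit most members of a family of dimension $2J$ when the kernel matrix has at most $J$ eigenvalues above $1/2$. This is true even without noise (Theorem 1).
- **A barrier for every change to the diagonal.** Under overlap, confounding and a complexity bound, a similar limit applies to the dose–response curve for a change of either sign. This covers the V-statistic averaged over mini-batches (Theorem 3).
- **No barrier for the exact V-statistic.** Under sieve conditions that allow mild ill-posedness, it converges polynomially with a fixed Gaussian kernel (Theorem 4).
- **Matching rates.** The bounds meet in an explicit model, where the exponential gap also occurs within one class of ReLU networks (Theorem 5).

## 2 Background: Proximal Inference

Let $A$ be a scalar treatment, $Y$ an outcome, $U$ an unmeasured confounder, $X$ measured confounders, and $W,Z$ proxies. Write $\zeta=(A,W,X)$ and $\xi=(A,X,Z)$. We call the law of $(A,U,W,X,Z)$ the *design*. The data are $n$ independent copies of $(A,W,X,Y,Z)$.

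**Assumption 1.** $Y=Y^A$. Given $(U,X)$, the potential outcomes and $W$ are jointly independent of $(A,Z)$. There is a bridge function $h^*$ with $\mathbb E[Y-h^*(\zeta)\mid\xi]=0$.

This assumption is in force throughout. Put $Th=\mathbb E[h(\zeta)\mid\xi]$ and $\theta_h(a)=\mathbb E\,h(a,W,X)$. Under positivity and completeness, the dose–response curve $\mathbb E[Y^a]$ equals $\theta_{h^*}(a)$ [1]. NMMR reports a held-out average whose conditional mean is $\theta_{\hat h}$. By Jensen's inequality, lower bounds for $\theta_{\hat h}$ also apply to that average.

Our lower bound for the curve needs overlap, and it needs ordinary adjustment for $(W,X)$ to be biased for at least one outcome.

**Assumption 2.** There are a compact interval $I$ of positive length, a constant $c_0>0$ and a bounded function $\chi(W,X)$ with the following property. Let
$$\phi(U,X)=\mathbb E[\chi\mid U,X],\qquad \bar\phi(A,W,X)=\mathbb E[\phi\mid A,W,X],\qquad \beta(a)=\mathbb E\bar\phi(a,W,X)-\mathbb E\phi .$$
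For $a\in I$, the treatment density satisfies $p(a\mid w,x)\ge c_0$, and $|\beta(a)|\ge c_0$.

We write $\|\cdot\|_2$ for the population $L^2$ norm and $|\cdot|$ for the Euclidean norm. The empirical measure is $P_n$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$. With independent random signs $\epsilon_i$, the Rademacher complexity is
$$\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\epsilon_ih(\zeta_i)\Big|.$$
Let $\mathcal P_m$ be the polynomials of degree at most $m$ in $\xi$, viewed as functions on its support. Let $\Pi_m$ be the $L^2$ projection onto them. Finally, let
$$\ell(x)=\max\{m\ge1: m!\le\max(x,1)\},\qquad \ell(\infty)=\infty,$$
so that $\ell(x)\sim\log x/\log\log x$. Positive constants $c,C$ may change between lines. Estimators and suprema are assumed measurable.

## 3 Related Work

Muandet et al. [3] introduced kernel MMR. Zhang et al. [4] applied it to instrumental variables. They showed that the U-statistic weight matrix is indefinite and left that estimator to future work. For finite-dimensional parameters, deleting the diagonal is compatible with $\sqrt n$ rates [7]. Closest to our question, Li, Lu and Song [8] show numerically that deletion can produce negative objectives and boundary minima. In their parametric setting, they regard this as a finite-sample issue. We show that in nonparametric problems it changes the rate, and that no penalty repairs it.

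Upper bounds for one-stage estimators appear in [5, 9–11]. Their strong-norm rates rely on source conditions or measures of ill-posedness. Beyhum, Lapenta and Lavergne [11] study a fixed-kernel V-statistic with penalty level $\lambda\gg1/n$ and leave rate optimality aside. Optimal rates are known for sieve and two-stage kernel methods [12–14]. Our upper bound shows that the exact V-statistic minimizer nearly solves a growing set of sieve equations. The last step is then the usual sieve argument of [12, 13].

Lower bounds over families of penalties are known in linear regression for separable or convex penalties [15, 16]. Ours allow arbitrary penalties. They combine two classical ideas: the monotonicity of minimizers under linear perturbations [17], and averaging over the fibres of a linear map, as in lower bounds through Bernstein widths [18].

## 4 The Estimators: MMR with a Diagonal Weight

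Let $k$ be a positive semidefinite kernel with $k(\xi,\xi)=1$. Let $K=(k(\xi_i,\xi_j))_{i,j}$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. The *Gaussian kernel* is $\exp(-|\xi-\xi'|^2/2)$, as in [6]. For residuals $r_i=Y_i-h(\zeta_i)$ and $\kappa\in\mathbb R$, define
$$\hat R_\kappa(h)=n^{-2}\,r^\top(K+\kappa\,\mathrm{Id})\,r .$$

The V-statistic is $\hat R_0$, and the U-statistic is $\hat R_U=\frac n{n-1}\hat R_{-1}$. The loss is sometimes formed within mini-batches [19]. The average of the V-statistic over all batches of size $b\ge2$ is $\frac{b-1}b\hat R_U+\frac1b\|r\|_n^2$. This is a positive multiple of $\hat R_\kappa$ with $\kappa=(n-b)/(b-1)$.

A *configuration* is a class $\mathcal H_l$ with a penalty $\Lambda_l:\mathcal H_l\to\mathbb R$. It may depend on $n$ and on the design, but not on the outcomes. No convexity is required. Weight decay is included by assigning each function the infimum of the penalties of its parameterizations.

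A **$\kappa$-estimator with $L$ configurations** returns a global minimizer of $\hat R_\kappa+\Lambda_l$ over $\mathcal H_l$ for some $l\le L$. The index $l$ may be chosen in any way, including by validation or by an oracle that knows $h^*$. The estimator is *supported in* $\mathcal H$ if every $\mathcal H_l$ is contained in $\mathcal H$.

**Table 1.** Best worst-case dose–response error in the model of Section 6, over all penalties and all uniformly bounded classes with $\mathcal R_n=O(n^{-1/2})$.

| Loss (Gaussian kernel) | $\kappa$ | Order of the error |
|---|---|---|
| V-statistic | $0$ | $n^{-s/(2s+1)}$ |
| U-statistic | $-1$ | $(\log\log n/\log n)^s$ |
| V-statistic over batches, $2\le b\le n/2$ | $(n-b)/(b-1)$ | $\ell(b)^{-s}$ |

## 5 Rates of Convergence

### 5.1 Lower Bounds

Outside the leading eigenspace of $K$, the matrix $K-\mathrm{Id}$ is negative. When the outcomes move in such a direction, the U-statistic fit cannot follow them.

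**Theorem 1.** *Let $\kappa<0$. Fix a sample, a function $h_0$, and $1\le J<n$ with $\mu_{J+1}\le|\kappa|/2$. Suppose that, for some $\rho>0$, the functions $f_v=\sum_{j\le2J}v_jf_j$ satisfy $\|f_v\|_n\ge\rho|v|/\sqrt{2J}$ for all $v$. Let $\hat h_v$ be a $\kappa$-estimator with $L$ configurations, applied to the outcomes $Y_i+f_v(\zeta_i)$. If $v$ is uniform on $[-1,1]^{2J}$, then for every $\delta>0$,*
$$\Pr\big(\|\hat h_v-h_0-f_v\|_n\le\delta\big)\le L\,(54\,\delta/\rho)^J .$$

**Corollary 2.** *Let the kernel be Gaussian. Let $\xi\in\mathbb R^D$ be bounded, and let $\zeta\in\mathbb R^D$ have a density bounded away from zero on some cube. Fix an outcome with a bounded bridge, an integer $s\ge1$, and $M$. Consider a $(-1)$-estimator with $L\le2^{\ell(n)^D}$, supported in a class $\mathcal H$ bounded by $M$. For all large $n$ there is an $f$ with $\|f\|_{C^s}\le1$ such that, after $f(\zeta)$ is added to the outcome,*
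$$\mathbb E\|\hat h-h^*\|_2\ge c\,\ell(n)^{-s}-C\,\mathcal R_n(\mathcal H)^{1/2}.$$

For $\kappa>0$ the mechanism is different. Outside the leading eigenspace, the loss acts like ordinary least squares. Confounding lets us move the causal curve one way while the least squares target moves the other way. One argument then covers both signs.

**Theorem 3.** *Let Assumption 2 hold, let $\kappa\ne0$, and let $s\ge1$ be an integer. There is a bounded function $q$, depending only on the design and the sign of $\kappa$, with the following two properties.*

*(a) For every bounded $g$ supported in $I$, the outcome $Y^a=g(a)\,q(a,U,W,X)$ satisfies Assumption 1 with a bounded bridge, and $\mathbb E[Y^a]=\theta_{h^*}(a)=g(a)$.*

*(b) Let $1\le J<n$. Every $\kappa$-estimator with $L\le2^{J-1}$, supported in a class $\mathcal H$ bounded by $M$, satisfies*
$$\sup_{\|g\|_{C^s}\le1}\mathbb E\|\theta_{\hat h}-g\|_{L^1(I)}\ \ge\ cJ^{-s}-C\Big(\mathcal R_n(\mathcal H)+M\sqrt{J/n}+M\,\frac{\mathbb E\mu_{J+1}}{|\kappa|}\Big).\tag{1}$$
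*The supremum is over the outcomes in (a), and $c,C$ depend only on $s$ and the design.*

*In particular, suppose that the kernel is Gaussian, $\xi\in\mathbb R^D$ is bounded, $L$ and $M$ are fixed, and $\mathcal R_n(\mathcal H)$ decays polynomially. For large $n$, the worst-case error of the U-statistic is at least $c\,\ell(n)^{-sD}$. That of the V-statistic averaged over batches of fixed size stays bounded away from zero.*

The complexity term is essentially the one that [6] requires to vanish. Their bound uses products of $h\in\mathcal H$ with sections of the kernel. On a bounded set, Gaussian sections are bounded away from zero, so by contraction their complexity controls $\mathcal R_n(\mathcal H)$.

### 5.2 An Upper Bound

**Assumption 3.** The vector $\xi$ is bounded. There are a normed space $\mathcal B$ of functions of $\zeta$ and constants $C_0,s,D>0$, $\nu\ge0$ and $t\ge s+\nu$ such that the following hold for all $m\ge1$.

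1. $\dim\mathcal P_m\le C_0m^D$. Each $p\in\mathcal P_m$ has a representation of degree at most $m$ whose coefficients have absolute sum at most $C_0^m\|p\|_2$.
2. For all finite sequences of points $\zeta_i$ and reals $b_i$,
$$\mathbb E_\epsilon\sup_{\|h\|_{\mathcal B}\le1}\Big(\sum_i\epsilon_ib_ih(\zeta_i)\Big)^2\le C_0^2\sum_ib_i^2.$$
3. $\|h\|_2\le C_0\big(m^\nu\|\Pi_mTh\|_2+m^{-s}\|h\|_{\mathcal B}\big)$ for all $h\in\mathcal B$.
4. There is a linear map $S_m:\mathcal P_m\to\mathcal B$ with $\Pi_mTS_mp=p$ and $\|S_mp\|_{\mathcal B}\le C_0m^t\|p\|_2$.

Condition 2 makes the unit ball bounded by $C_0$, with complexity at most $C_0/\sqrt n$. It holds in every reproducing kernel Hilbert space with a bounded kernel. Condition 3 is a sieve bound on ill-posedness. Condition 4 says that the moments are not over-identifying. None of the conditions refers to $k$.

**Theorem 4.** *Let Assumption 3 hold and let the kernel be Gaussian. Suppose that $\|h^*\|_{\mathcal B}\le B$ and $\mathbb E[(Y-h^*(\zeta))^2\mid\xi]\le B^2$. Let $\mathcal H$ be the ball of radius $2B$ in $\mathcal B$, or a subset that attains the same vectors of values on every $n$ points. Let $\hat h$ minimize $\hat R_\kappa+\Lambda$ over $\mathcal H$, where $0\le\Lambda\le\lambda$, and put $\eta=\lambda+|\kappa|/n$. Then*
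$$\mathbb E\|\hat h-h^*\|_2\le C\big(n^{-s/(2t+D)}+\ell(1/\eta)^{-s}\big),$$
*where $C$ depends only on $B$, the design and the constants in Assumption 3.*

For a mildly ill-posed example, let $\zeta$ and $\xi$ each be uniform on $[-1,1]^D$. Let $T$ be diagonal in the orthonormal tensor Legendre basis, with eigenvalues at least $c(1+j)^{-\nu}$ in total degree $j$. Define $\|h\|_{\mathcal B}^2$ by weighting the squared coefficients of degree $j$ by $(1+j)^{2s}$, for an integer $s>D$. Then Assumption 3 holds with $t=s+\nu$, and $\mathcal B$ contains $C^s$ (Appendix A.3).

In this example the unpenalized V-statistic attains $n^{-s/(2s+2\nu+D)}$, the familiar optimal rate for mildly ill-posed instrumental regression [13], without knowing $\nu$. The U-statistic attains $\ell(n)^{-s}$, so Corollary 2 is sharp.

## 6 An Example with Binary Proxies

Let $U$ be uniform on $\{-1,1\}$, with no $X$. Given $U$, let $A\in[-1,1]$ and $W,Z\in\{-1,1\}$ be independent, with
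$$p(a\mid U)=\tfrac12\big(1+\tfrac12aU\big),\qquad \mathbb E[W\mid U]=\mathbb E[Z\mid U]=\tfrac12U .$$
This design satisfies all the completeness assumptions of [6]. It is also well posed, with $\|h\|_2\le14\|Th\|_2$ for every $h$ (Appendix A.3).

Fix an integer $s\ge2$ and a sufficiently large constant $B_0$. Let $\mathcal M$ consist of the outcomes that satisfy Assumption 1 with $\|h^*(\cdot,\pm1)\|_{C^s}\le B_0$ and $\mathbb E[(Y-h^*(\zeta))^2\mid\xi]\le B_0^2$. Define
$$\mathrm{Err}(\hat h)=\sup_{\mathcal M}\mathbb E\|\theta_{\hat h}-\theta_{h^*}\|_{L^2[-1,1]},\qquad \mathcal E_n(\kappa)=n^{-s/(2s+1)}+\ell(n/|\kappa|)^{-s}.$$

**Theorem 5.** *Let the kernel be Gaussian. For all large $n$ and all $|\kappa|\le n$, the following hold, with constants independent of $n$ and $\kappa$.*

*(a) Consider a $\kappa$-estimator that is a function of the sample, has $L\le2^{\ell(n/|\kappa|)}$, and is supported in a class $\mathcal H$ bounded by a fixed $M$. Then*
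$$\mathrm{Err}(\hat h)\ge c\,\mathcal E_n(\kappa)-C\,\mathcal R_n(\mathcal H).$$

*(b) There is a single bounded class, with $\mathcal R_n=O(n^{-1/2})$, over which every minimizer of $\hat R_\kappa$ satisfies*
$$\mathrm{Err}(\hat h)\le C\,\mathcal E_n(\kappa).$$

*(c) Let $\mathcal N_n$ be the ReLU networks $\sum_{j\le n+1}\alpha_j\big(\omega_j^\top(a,w,1)\big)_+$ with $\sum_j(\alpha_j^2+|\omega_j|^2)\le4B$, for a sufficiently large constant $B$. Over $\mathcal N_n$, unpenalized NMMR-V has $\mathrm{Err}\le Cn^{-1/9}$. NMMR-U has $\mathrm{Err}\ge c\,\ell(n)^{-s}$ for every penalty.*

Thus the V-statistic reaches error $\delta$ with $O(\delta^{-2-1/s})$ observations. Over uniformly bounded classes of polynomially decaying complexity, the U-statistic needs $\exp(c\,\delta^{-1/s})$.

The same design shows why the kernel-metric bound of [6] does not settle the matter.

**Proposition 6.** *Take this design, the Gaussian kernel and $Y=0$, so that $h^*=0$. There are symmetric classes $\mathcal H_n\ni0$, bounded by $1$ and with $\mathcal R_n(\mathcal H_n)=O(n^{-1/3})$, over which every U-statistic minimizer satisfies $\|\hat h\|_2=\|T\hat h\|_2\ge1/4$ with probability tending to one.*

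Here the right side of the inequality in [6, Theorem 1] tends to zero. The $L^2$ convergence that is inferred from it there therefore needs a further hypothesis when the class grows with $n$. The example does not contradict the inequality itself.

## 7 Conclusion

These results have several limitations. Like the theory in [6], they concern global minimizers and do not cover early stopping. The lower bounds on rates are worst-case, and they weaken if the bandwidth shrinks or the kernel is rough. The polynomial rates for the V-statistic assume exact optimization and a negligible penalty, so they are not a prescription for floating-point training. Theorem 4 excludes over-identified designs, and we do not claim that the exponent $1/9$ is optimal.

Within this scope, the choice of diagonal can decide between a minimax rate and a logarithmic one. In the model of Section 6, no penalty and no bounded architecture of polynomially decaying complexity gives NMMR-U a polynomial rate with its fixed Gaussian kernel. The biased loss that it was designed to improve on can attain the optimal rate.

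## A Proofs

### A.1 Lemmas

We use symmetrization and the contraction principle [20, Lemma 6.3 and Theorem 4.12]. The latter states that, for convex increasing $\Psi$ and 1-Lipschitz maps $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathbb E\,\Psi\Big(\tfrac12\sup_x\Big|\sum_i\epsilon_i\varphi_i(x_i)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_x\Big|\sum_i\epsilon_ix_i\Big|\Big).$$
Let the classes $\mathcal F,\mathcal G$ and the fixed function $q$ be bounded by one. Contraction and the identity $4fg=(f+g)^2-(f-g)^2$ give
$$\mathcal R_n(\{qfg:f\in\mathcal F,\ g\in\mathcal G\})\le C\big(\mathcal R_n(\mathcal F)+\mathcal R_n(\mathcal G)\big).\tag{2}$$

When convenient, we identify a function with its vector of sample values.

**Lemma 7.** *Let $\kappa\ne0$ and $\varsigma=-\operatorname{sign}\kappa$. Let $h$ and $h'$ be minimizers for the same configuration and covariates, with outcome vectors $y$ and $y+\Delta$. If $\Delta$ is orthogonal to the first $J$ eigenvectors of $K$, then*
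$$\varsigma\langle h'-h,\Delta\rangle_n\le\frac{\mu_{J+1}}{|\kappa|}\,\|h'-h\|_n\|\Delta\|_n .$$

*Proof.* Compare $h$ with $h'$ at $y$, and compare $h'$ with $h$ at $y+\Delta$. Add the two inequalities. The penalties and the terms quadratic in $h$ or $h'$ cancel, leaving
$$(h'-h)^\top(K+\kappa\,\mathrm{Id})\Delta\ge0.$$
Hence $-\kappa\langle h'-h,\Delta\rangle_n\le\langle h'-h,K\Delta\rangle_n$. Finally, $\|K\Delta\|_n\le\mu_{J+1}\|\Delta\|_n$. ∎

**Lemma 8.** *Let $F\subset\mathbb R^{2J}$ be a subspace of codimension at most $J$, and let $G\subset[-1,1]^{2J}$ be measurable. Suppose that $|v-v'|\le\delta\sqrt{2J}$ whenever $v,v'\in G$ and $v-v'\in F$. Then $G$ occupies at most a fraction $(9\delta)^J$ of the cube.*

*Proof.* Pass to a subspace so that $\dim F=J$. A $J$-dimensional ball of radius $x\sqrt{2J}$ has volume at most $(4\pi e)^{J/2}x^J$. The projection of $G$ onto $F^\perp$ lies in such a ball with $x=1$. Each section of $G$ parallel to $F$ lies in one with $x=\delta$. By Fubini's theorem, the fraction is at most $(4\pi e\delta)^J/4^J\le(9\delta)^J$. ∎

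**Lemma 9.** *Let the kernel be Gaussian, and let $|\xi|^2\le R/2$, $r\in\mathbb R^n$ and $m\ge1$.*

*(a) If $\langle r,p\rangle_n=0$ for all $p\in\mathcal P_{2m}$, then $n^{-2}r^\top Kr\le\|r\|_n^2R^m/m!$. Consequently, $\mu_{J+1}\le nR^m/m!$ whenever $\dim\mathcal P_{2m}\le J<n$.*

*(b) If $p$ has degree at most $m$ and absolute coefficient sum at most one, then*
$$|\langle r,p\rangle_n|\le C^m\Big(\sqrt{(3m)!\;n^{-2}r^\top Kr}+\|r\|_n/m!\Big).$$

*Proof.* (a) Replace $e^{-x}$, at $x=|\xi-\xi'|^2/2\le R$, by its Taylor polynomial of degree $m-1$. The resulting kernel has degree below $2m$ in $\xi$, so its quadratic form vanishes at $r$. Each entry changes by at most $R^m/m!$, and $(\sum|r_i|)^2\le n^2\|r\|_n^2$. The eigenvalue bound follows from the min–max principle.

(b) We use the expansion [21]
$$k(\xi,\xi')=\sum_\alpha e_\alpha(\xi)e_\alpha(\xi'),\qquad e_\alpha(\xi)=\xi^\alpha e^{-|\xi|^2/2}/\sqrt{\alpha!}.$$
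It gives $n^{-2}r^\top Kr=\sum_\alpha\langle r,e_\alpha\rangle_n^2$. Let
$$\tilde p(\xi)=e^{-|\xi|^2/2}\,p(\xi)\sum_{j<m}\frac{(|\xi|^2/2)^j}{j!}.$$
Then $|p-\tilde p|\le|p|\,(|\xi|^2/2)^m/m!\le C^m/m!$. The polynomial factor of $\tilde p$ has degree at most $3m$ and absolute coefficient sum at most $e^{\dim(\xi)/2}$. Hence $\tilde p$ is a combination of the $e_\alpha$ with absolute coefficient sum at most $C\sqrt{(3m)!}$. The claim follows. ∎

### A.2 The General Bounds

**Proof of Theorem 1.** Let $F$ consist of the $d$ for which $f_d$ is orthogonal to the first $J$ eigenvectors. Let $G_l$ be the set of $v$ for which configuration $l$ is selected and the error is at most $\delta$.

Take $v,v'\in G_l$ with $d=v'-v\in F$. Then $\|\hat h_{v'}-\hat h_v-f_d\|_n\le2\delta$, so Lemma 7 gives
$$\|f_d\|_n^2-2\delta\|f_d\|_n\le\tfrac12\big(\|f_d\|_n+2\delta\big)\|f_d\|_n .$$
Thus $\|f_d\|_n\le6\delta$ and $|d|\le(6\delta/\rho)\sqrt{2J}$. Apply Lemma 8 and sum over $l$. ∎

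**Proof of Corollary 2.** Take $m=2\ell(n)+2$ and $J=(2m+1)^D$. Since $m!\ge((m/2)!)^2\ge n\,(m/2)!$, Lemma 9 gives
$$\mu_{J+1}\le R^m/(m/2)!.\tag{3}$$
This is below $1/2$ for large $n$.

Place smooth bumps $f_1,\dots,f_{2J}$ of height $cm^{-s}$ on disjoint subcubes with sides of order $1/m$. For small $c$, we have $\|f_v\|_{C^s}\le1$ for all $v\in[-1,1]^{2J}$. Each bump exceeds half its height on a set of probability at least $c/J$. By Chebyshev's inequality, with probability at least $1-CJ^2/n$, each of these sets receives at least half its expected number of observations. On that event, Theorem 1 applies with $\rho=cm^{-s}$ and with $h_0$ the original bridge.

Take $\delta=\rho/108$, so that the probability in Theorem 1 is at most $L2^{-J}\le1/2$. Averaging over $v$ shows that $\mathbb E\|\hat h-h^*\|_n\ge cm^{-s}$ for some fixed $v$. For this $v$, symmetrization and contraction give
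$$\mathbb E\sup_{h\in\mathcal H}\big|\|h-h^*\|_n^2-\|h-h^*\|_2^2\big|\le C\big(\mathcal R_n(\mathcal H)+n^{-1/2}\big).$$
Take square roots, use Jensen's inequality, and absorb the term $n^{-1/4}$. ∎

**Proof of Theorem 3.** (a) Let $\varsigma=-\operatorname{sign}\kappa$. Set $q=0$ for $a\notin I$. For $a\in I$, set
$$q(a,u,w,x)=\frac{\varsigma}{p(a\mid w,x)}+\frac{\varsigma\,\mathbb E[1/p(a\mid W,X)]-1}{\beta(a)}\,\big(\phi(u,x)-\bar\phi(a,w,x)\big).$$
This function is bounded. By the definition of $\beta$, we have $\mathbb E\,q(a,U,W,X)=1$ on $I$, so $\mathbb E[Y^a]=g(a)$. The potential outcomes are functions of $(U,W,X)$, so the required independence holds.

Let $\bar q(a,w,x)$ be $q$ with $\phi(u,x)$ replaced by $\chi(w,x)$. Since $\mathbb E[\chi\mid A,U,X,Z]=\phi$, the function $h^*=g\bar q$ is a bounded bridge, and $\theta_{h^*}=g$.

(b) The second term of $q$ has conditional mean zero given $\zeta$. Therefore, for bounded $h$ and $g$,
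$$\mathbb E[h(\zeta)\,g(A)\,q]=\varsigma\int_Ig\,\theta_h\,da.\tag{4}$$

Divide $I$ into $2J$ equal intervals. On each, place a rescaled copy $\psi_j$ of one smooth bump with values in $[0,1]$. Write $\psi_v=\sum_jv_j\psi_j$, so that $\int\psi_v^2=c_1|v|^2/(2J)$ for a constant $c_1>0$. Let $g_v=\tau\psi_v$ with $\tau=c_2J^{-s}$. For small $c_2$, we have $\|g_v\|_{C^s}\le1$ for all $v\in[-1,1]^{2J}$.

Define
$$\Gamma=\sup_{h\in\mathcal H,\ d\in[-2,2]^{2J}}\big|(P_n-P)(h\psi_dq)\big|.$$
The class of these $\psi_d$ has complexity at most $2\sum_j(\mathbb E\psi_j^2/n)^{1/2}\le2\sqrt{2J/n}$. Symmetrization and (2) then give
$$\mathbb E\Gamma\le C\big(\mathcal R_n(\mathcal H)+M\sqrt{J/n}\big).\tag{5}$$

Draw $v$ uniformly from the cube, and condition on all other randomness, including the $U_i$. Let $\hat h_v$ be the estimate under $g_v$, and put
$$\mathcal D(v)=4\|\theta_{\hat h_v}-g_v\|_{L^1(I)}+2\Gamma+4M\|q\|_\infty\,\mu_{J+1}/|\kappa| .$$
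Let $F$ consist of the $d$ for which the sample vector of $\psi_dq$ is orthogonal to the first $J$ eigenvectors. Suppose that $v$ and $v'$ select the same configuration and that $d=v'-v\in F$. Lemma 7 with $\Delta=\tau\psi_dq$, followed by (4), gives
$$\int_I\psi_d\,(\theta_{\hat h_{v'}}-\theta_{\hat h_v})\le2\Gamma+4M\|q\|_\infty\,\mu_{J+1}/|\kappa| .$$
Since $g_{v'}-g_v=\tau\psi_d$ and $|\psi_d|\le2$, it follows that
$$c_1\tau\,\frac{|d|^2}{2J}\le\frac{\mathcal D(v)+\mathcal D(v')}2 .$$

For each configuration, apply Lemma 8 with $\delta=1/18$ to the set of $v$ that select it and have $\mathcal D(v)\le c_1\tau/324$. The union of these sets has probability at most $L2^{-J}\le1/2$. Hence $\mathbb E\mathcal D(v)\ge c_1\tau/648$. Together with (5), this proves (1).

For the U-statistic, choose $m$ and $J$ as in (3). Every subtracted term in (1) is then $o(J^{-s})$. For a fixed batch size $b$ and $n\ge2b$, take $J=(2m+1)^D$. Lemma 9 gives $\mu_{J+1}/\kappa\le2bR^m/m!$. Choose $m$ to be a large constant and let $n\to\infty$. ∎

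**Proof of Theorem 4.** Write $\varepsilon=Y-h^*(\zeta)$ and $N=1+\|\varepsilon\|_n+3BC_0$. Then $\mathbb EN^2\le C$, and $\|Y-h\|_n\le N$ throughout the ball of radius $2B$.

*Step 1: a good event.* Fix $m$. Let $\mathbf p$ be a vector listing an $L^2$-orthonormal basis of $\mathcal P_{10m}$, and identify that space with its coordinates. Put
$$\hat e=P_n(\varepsilon\mathbf p),\qquad\gamma=\sup_{\|h\|_{\mathcal B}\le1}|(P_n-P)(h\mathbf p)|,\qquad\Sigma=C_0(10m)^t .$$
The conditional moment assumptions give $\mathbb E|\hat e|^2\le Cm^D/n$. Symmetrization and condition 2, applied to each coordinate, give $\mathbb E\gamma^2\le Cm^D/n$. Thus the event
$$\Omega_m=\{\gamma\le1/(2\Sigma),\ |\hat e|\le B/(2\Sigma)\}$$
fails with probability at most $Cm^{2t+D}/n$.

*Step 2: some function in the ball solves the sample moments exactly.* Work on $\Omega_m$. Define a matrix $Q$ by $Qx=P_n[(S_{10m}x)\mathbf p]$. Condition 4 gives $\|Q-\mathrm{Id}\|\le\gamma\Sigma\le1/2$. Hence
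$$h^\circ=h^*+S_{10m}Q^{-1}\hat e$$
satisfies $\|h^\circ\|_{\mathcal B}\le B+2\Sigma|\hat e|\le2B$ and $P_n[(Y-h^\circ)\mathbf p]=0$. By Lemma 9(a),
$$\hat R_0(h^\circ)\le N^2R^{5m}/(5m)! .$$

*Step 3: the minimizer nearly solves the lower-degree moments.* Suppose also that $(5m)!\le1/\eta$. Compare $\hat h$ with a member of $\mathcal H$ that agrees with $h^\circ$ on the sample. Since $\hat R_\kappa=\hat R_0+(\kappa/n)\|r\|_n^2$,
$$\hat R_0(\hat h)\le\hat R_0(h^\circ)+\eta N^2\le N^2C^m/(5m)! .$$
Now use Lemma 9(b), condition 1 and $(5m)!\ge(3m)!\,(m!)^2$. For every $p\in\mathcal P_m$ with $\|p\|_2=1$, they give
$$|P_n[(Y-\hat h)p]|\le NC^m/m! .$$
Moreover,
$$P[(\hat h-h^*)p]=P_n(\varepsilon p)-P_n[(Y-\hat h)p]-(P_n-P)[(\hat h-h^*)p].$$
Therefore
$$\|\Pi_mT(\hat h-h^*)\|_2\le|\hat e|+NC^m/m!+3B\gamma\le CNm^{-t}.$$
Condition 3 and $t\ge s+\nu$ give $\|\hat h-h^*\|_2\le CNm^{-s}$.

*Step 4: expectation.* Let $m_*$ be the largest power of two that does not exceed
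$$\max\big\{1,\ \min\big(n^{1/(2t+D)},\ \ell(1/\eta)/5\big)\big\}.$$
Let $\hat m$ be the largest power of two $m\le m_*$ for which $\Omega_m$ holds, or $1$ if there is none. Then $\|\hat h-h^*\|_2\le CN\hat m^{-s}$. This follows from Step 3 if $\hat m\ge2$, and from boundedness otherwise.

If $\hat m=m<m_*$, then $\Omega_{2m}$ fails. Summing over powers of two,
$$\mathbb E\hat m^{-2s}\le m_*^{-2s}+\frac Cn\sum_{m<m_*}m^{2t+D-2s}\le Cm_*^{-2s}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 The Examples

**Polynomial facts.** Let $L_j$ be the Legendre polynomials, orthonormal for $da/2$ on $[-1,1]$, and let $\hat f_j$ be the coefficients of $f$. We use the following standard facts [22].

- $\|L_j\|_\infty=\sqrt{2j+1}$. By the three-term recurrence, the absolute coefficient sum of $L_j$ is at most $3^j\sqrt{2j+1}$.
- A polynomial of degree at most $m$ satisfies $\|p'\|_{L^2}\le Cm^2\|p\|_{L^2}$.
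- For $f$ with $s$ square-integrable derivatives,
$$\sum_{j\ge s}\frac{(j+s)!}{(j-s)!}\,\hat f_j^{\,2}=\frac12\int_{-1}^1(1-a^2)^s\,f^{(s)}(a)^2\,da.\tag{6}$$

**The ill-posed example.** The first fact gives condition 1. It also bounds the reproducing kernel of $\mathcal B$ by $C\sum_j(1+j)^{2D-1-2s}<\infty$, which gives condition 2. Conditions 3 and 4 follow coordinate by coordinate, because $T$ is diagonal. Applying (6) in each variable gives $\|h\|_{\mathcal B}\le C\|h\|_{C^s}$.

**The binary design.** Here $A$ is uniform and $\mathbb E[U\mid A]=A/2$. For $h=f_0(a)+f_1(a)w$, put $h^\sharp=f_0(a)+f_1(a)z$. Then $\|h^\sharp\|_2=\|h\|_2$, and
$$\mathbb E[hh^\sharp\mid A=a]=(f_0,f_1)\begin{pmatrix}1&a/4\\a/4&1/4\end{pmatrix}\binom{f_0}{f_1}.$$
The matrix has trace $5/4$ and determinant at least $3/16$, so its least eigenvalue is at least $3/20$. Since $h^2\le2(f_0^2+f_1^2)$,
$$\mathbb E[hh^\sharp]\ge\tfrac3{40}\|h\|_2^2.\tag{7}$$

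Thus $\|h\|_2\le14\|Th\|_2$, and by symmetry the adjoint of $T$ is also injective. Completeness for $U$ holds because $\Pr(U=1\mid a,z)$ differs between the two values of $z$.

Inequality (7) also shows that $\Pi_mT$ maps the polynomials of degree at most $m$ in $(a,w)$ bijectively onto $\mathcal P_m$. Its inverse $S_m$ has $L^2$ operator norm at most $14$. For any $h$ and any such polynomial $\tilde h$, it follows that
$$\|h\|_2\le14\|\Pi_mTh\|_2+15\|h-\tilde h\|_2.\tag{8}$$
Condition 1 of Assumption 3 holds with $D=1$, by the first polynomial fact and $\dim\mathcal P_m=2m+1$.

For Assumption 2, take $\chi=2W$ and $I=[1/2,1]$. Direct calculation gives
$$\phi=U,\qquad p(a\mid w)=\frac{4+aw}8,\qquad\bar\phi(a,w)=\frac{2(a+w)}{4+aw},\qquad\beta(a)=\frac{6a}{16-a^2}.$$
In particular, $\bar q(\cdot,\pm1)$ is smooth on $I$. The outcomes used in Theorem 3 therefore belong to $\mathcal M$ when $B_0$ is large.

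**Proof of Theorem 5.** (a) For $\kappa\ne0$, let
$$x=n/|\kappa|,\qquad m=\max\{m_0,\ 2\ell(x)+2\},\qquad J=4m+1,$$
where $m_0$ is a large even constant. Then $J\le C\ell(x)$, $L\le2^{J-1}$ and $m!\ge x\,(m/2)!$.

First suppose that $J\le c'n^{1/(2s+1)}$ for a small constant $c'$. Lemma 9 gives $\mu_{J+1}/|\kappa|\le R^m/(m/2)!$. With $m_0$ large and $c'$ small, each of the last two terms in (1) is at most a quarter of the first. Since $J^{-s}\ge c\,\mathcal E_n(\kappa)$, the claim follows.

In the remaining cases, including $\kappa=0$, we have $\mathcal E_n(\kappa)\le Cn^{-s/(2s+1)}$. The model contains the outcomes $Y=g(A)+\varepsilon$, with $\|g\|_{C^s}\le1$ and independent standard normal noise. In this submodel, the proxies carry no further information about $g$. Every estimator therefore has worst-case $L^2$ error at least $cn^{-s/(2s+1)}$, by the classical regression lower bound [23].

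(b) Let
$$\|h\|_{\mathcal B}^2=\sum_{w=\pm1}\sum_j(1+j)^{2s}\Big(\frac12\int_{-1}^1h(a,w)L_j(a)\,da\Big)^2 .$$
The reproducing kernel is bounded because $s>1$, which gives condition 2. Truncating at degree $m-1$ in (8) gives condition 3 with $\nu=0$. A polynomial of degree at most $m$ has $\|h\|_{\mathcal B}\le Cm^s\|h\|_2$, which gives condition 4 with $t=s$.

By (6), the bridges in $\mathcal M$ lie in a fixed ball of $\mathcal B$. Apply Theorem 4 with $\lambda=0$, and use $\|\theta_h\|_{L^2}\le C\|h\|_2$.

(c) Now let $\|h\|_{\mathcal B}$ be the least total variation of a signed measure $\pi$ on the unit sphere of $\mathbb R^3$ such that
$$h(a,w)=\int\big(\omega^\top(a,w,1)\big)_+\,d\pi(\omega).$$
The class $\mathcal N_n$ lies in the ball of radius $2B$. Conversely, the values on $n$ points of any function in that ball lie in the convex hull of the values of the functions $\pm2B\,(\omega^\top(a,w,1))_+$ with $|\omega|=1$. By Carathéodory's theorem, $n+1$ terms suffice. Rescaling each so that $|\alpha_j|=|\omega_j|$ gives a member of $\mathcal N_n$.

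For condition 2, the supremum over the unit ball reduces to single units. Contraction bounds its expectation by
$$4\,\mathbb E\Big|\sum_i\epsilon_ib_i(a_i,w_i,1)\Big|^2\le12\sum_ib_i^2.$$
Each $h(\cdot,w)$ is $\|h\|_{\mathcal B}$-Lipschitz. So (6) with one derivative and (8) give condition 3, with smoothness exponent $1$ and $\nu=0$.

For $x\in[-1,1]$ and $w_0\in\{-1,1\}$, we have
$$\mathbf 1\{w=w_0\}=(ww_0)_+,\qquad(a-x)_+\mathbf 1\{w=w_0\}=(a-x-1+ww_0)_+ .$$
Taylor's formula at $-1$ therefore yields
$$\|f(a)\mathbf 1\{w=w_0\}\|_{\mathcal B}\le C\big(\|f\|_{L^2}+\|f'\|_{L^2}+\|f''\|_{L^2}\big).$$
This places the bridges of $\mathcal M$ in a fixed ball. With the second polynomial fact, it also gives condition 4 with $t=4$.

Theorem 4 now gives the rate $n^{-1/9}$ for $\kappa=0$. The class $\mathcal N_n$ is uniformly bounded and has complexity $O(n^{-1/2})$, so part (a) gives the lower bound for $\kappa=-1$. ∎

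**Proof of Proposition 6.** Let $J=\lceil n^{1/3}\rceil$. Let $\mathcal H_n$ be the functions of $a$ with values in $[-1,1]$ that are constant on each of $2J$ equal intervals. Then $\mathcal R_n(\mathcal H_n)\le\sqrt{2J/n}$, and $Th=h$ on this class. The kernel sections have complexity at most $n^{-1/2}$, so by (2) the complexity terms in [6] also vanish.

For large $n$, Lemma 9 gives $\mu_{J+1}\le1/2$. By Chebyshev's inequality, with probability tending to one, each interval contains between $n/(4J)$ and $n/J$ observations.

On this event, consider the polytope of $h\in\mathcal H_n$ that are orthogonal to the first $J$ eigenvectors. An extreme point $h$ equals $\pm1$ on at least $J$ intervals. Hence $\|h\|_n^2\ge1/4$ and $n\hat R_{-1}(h)\le-1/8$. Since $K$ is positive semidefinite,
$$-\|\hat h\|_n^2\le n\hat R_{-1}(\hat h)\le-\tfrac18 .$$
Finally, $\|\hat h\|_2^2\ge\tfrac12\|\hat h\|_n^2\ge\tfrac1{16}$. ∎
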